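# The Cost of Calculating a Best Abstraction from Monotone Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Calculational abstract interpretation starts from a best specification and weakens it until it becomes a composition of monotone operators. Darais and Van Horn mechanized the method with Galois connections whose abstract domains are arbitrary posets.

This paper asks how large such a composition must be if it is to lose no precision. We give arithmetic expressions in $N$ variables whose best sign abstraction is computable in polynomial time. For every fixed poset of finite height, a network of total monotone binary operators over that poset needs $2^{\Omega(N^{1/10}\log N)}$ operators to attain this abstraction. The poset may be infinite and may lack joins, and the network may be recursive. For networks without recursion, the bound also holds over semilattices of finite breadth, such as intervals.

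For these expressions the bound is tight up to the constant in the exponent. Neither finiteness hypothesis can be dropped.

## 1. Introduction

A Galois connection determines a most precise abstraction of any semantics [7]. The calculational method [6] turns that specification into a program. It splits the semantics into operations and replaces each by a sound abstract operator. Precision may be lost wherever two operators meet.

Darais and Van Horn [8, 9] carry out this method in Agda. In the framework of [8], every abstract operator is a total monotone function. An abstract domain need only be a poset, since a *constructive Galois connection* requires best abstractions of single values only. Their calculation follows the syntax of the expression, but another calculation could first rewrite the expression, share subcomputations and introduce new operators and domains.

This paper measures what those freedoms can achieve. We model the outcome of a calculation as a circuit of total monotone binary operators and count the operators. We then exhibit expressions for which Gaussian elimination computes the best specification, while small sound circuits over domains of bounded height almost always answer $\top$ on a distribution of inputs where the best answer is almost always $0$.

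Lower bounds of this kind are known for finite domains and for chains, through monotone Boolean and real circuits. The new difficulty is the generality of constructive Galois connections. An infinite poset of height three can generate a lattice rich enough to compute every monotone Boolean function at linear cost. The proof must therefore stay inside the poset, where there may be no joins.

***Contributions*** For each prime $p$ we define an expression $e_p$ in $N=p^{10}-1$ variables, and prove:

1. a lower bound of $p^{\lfloor p/(2000\cdot16^h d)\rfloor}$ operators for circuits that attain its best specification, when each domain is a poset of height at most $h$ or a semilattice of breadth at most $d$ (theorem 1);
2. a threshold for circuits over semilattices: polynomial size requires breadth $\Omega(p)$, and breadth $10p$ suffices (corollary 1);
3. a classification of fixed domains with a least element: polynomial size is possible with recursion exactly when the height is infinite, and, for semilattices, without recursion exactly when the breadth is infinite (theorem 2); and
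4. that totality is essential: if operators need only be defined on the arguments that occur, height three and $O(N^3)$ operators suffice (theorem 3).

The lower bounds concern analyzers composed of monotone operators with fixed wiring. They do not cover non-monotone widening or branching on abstract values. Nor do they prevent one from verifying Gaussian elimination as a single step.

The proofs are on paper. Their only substantial external ingredient is a hypercontractive inequality, stated in section 6.

## 2. Calculated Abstract Interpreters

We use the integer expression language of [8], and need only literals, variables, $+$, $-$, $\times$ and $\%$. The domain $\mathit{sign}$ consists of three incomparable elements $-,0,+$ between $\bot$ and $\top$. The *best specification* $\mathit{best}[e](\rho^\sharp)$ is the least sign describing every value of $e$ in every environment described by the sign environment $\rho^\sharp$.

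***Abstracting values*** A constructive Galois connection between a set $A$ and a poset $P$ consists of $\eta:A\to P$ and $\gamma:P\to\wp(A)$ with $a\in\gamma(u)\iff\eta(a)\sqsubseteq u$.

The *height* of $P$ is the supremum of the number of strict steps in a chain. A *semilattice* is a poset with binary joins. It has *breadth* at most $d$ if every nonempty finite join equals the join of at most $d$ of its terms.

Constant propagation has height 2, and affine equalities in $b$ variables [15] have height $b+1$. Intervals have infinite height and breadth 2. A semilattice of height $h$ has breadth at most $h+1$.

***Composing operators*** An *abstract circuit* is a finite directed acyclic graph with a poset, its *domain*, at each node.

- A source is a constant or a lookup $\rho^\sharp(x)\in\mathit{sign}$.
- Every other node is a *gate*. It applies a total monotone function $P_1\times P_2\to P$ to two earlier nodes. It may ignore an argument.
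- One node is the output, and its domain is a subset of $\mathit{sign}$.

The *size* is the number of gates. A circuit $\mathcal A$ is *sound* for $e$ if $\mathit{best}[e]\sqsubseteq\mathcal A$, and *exact* if equality holds.

The interpreter of [8], specialized to $e$, is a sound circuit shaped like the syntax tree of $e$. More generally, one may bound the semantics of $e$ by any network of binary operations, choose a Galois connection for each intermediate value, and abstract each operation monotonically. The result is again a sound circuit. We do not require gates to be computable, or to abstract any concrete operation.

***Choosing the expression*** Let $p$ be prime, and put
$$q=p^{10},\qquad E=\mathbb F_q\setminus\{0\},\qquad N=q-1,\qquad m=10p.$$
Regard $V=\mathbb F_q^{\,p}$ as an $m$-dimensional space over $\mathbb F_p$. All spans below are over $\mathbb F_p$. For $a\in\mathbb F_q$ let
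$$v_a=(1,a,\dots,a^{p-1})\in V.$$
Any $p$ of these vectors are linearly independent, by the Vandermonde determinant. Fix a basis, and write their coordinates as integers $0\le v_{a,i}<p$. With one variable $x_a$ for each $a\in E$, define
$$e_p:=\prod_{i=1}^{m}\ \prod_{\substack{0\le c<p\\ c\ne v_{0,i}}}\Big(\big(\textstyle\sum_{a\in E}v_{a,i}\times x_a-c\big)\ \%\ p\Big).$$
This expression has $O(p^{12})$ nodes. For $z\subseteq E$, let $f(z)=1$ if $v_0\in\operatorname{span}\{v_a:a\in z\}$, and $f(z)=0$ otherwise.

**Lemma 1** (Best specification). *If some $\rho^\sharp(x_a)=\bot$, then $\mathit{best}[e_p](\rho^\sharp)=\bot$. Otherwise, with $z=\{a:\rho^\sharp(x_a)\not\sqsubseteq0\}$, its value is $\top$ if $f(z)=1$ and $0$ if $f(z)=0$.*

*Proof.* In the first case no environment is described. For the second, observe that $e_p$ is nonzero exactly when $\sum_a x_av_a=v_0$ in $V$, whatever the sign convention for $\%$. Each of $-,+,\top$ describes integers of every residue modulo $p$. So a nonzero value is possible exactly when $f(z)=1$. The value zero is always possible, by making every $x_a$ a multiple of $p$. ∎

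Thus $\mathit{best}[e_p]$ is computable in polynomial time.

## 3. Exact Circuits: The Easy Parts

A circuit for $f$ gives an exact circuit for $e_p$ with $O(N)$ more gates. We read the bits $[\rho^\sharp(x_a)\not\sqsubseteq0]$, compute $f$ with values in $\{0,\top\}$, and replace the answer by $\bot$ if some input is $\bot$. Each of these operations is monotone.

**Lemma 2** (Upper bounds). *The expression $e_p$ has an exact circuit of size $O(N)$ over lattices of height and breadth at most $10p$. It also has one of size $p^{O(p)}$ over $\mathit{sign}$ alone.*

*Proof.* Abstract $V$ by its lattice of subspaces, with $\eta(v)=\operatorname{span}\{v\}$. Map bit $a$ to $\eta(v_a)$ if it is set and to the zero subspace otherwise. Join these subspaces, and test whether the result contains $v_0$.

For the second circuit, order $E$. For each $i\le N$ and $v\in V$, keep a bit saying whether $v$ is spanned by the selected vectors among the first $i$. It is computed from the bits for $i-1$ with $O(p)$ conjunctions and disjunctions. The total is $O(Np^{m+1})$ gates. ∎

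## 4. A Lower Bound for Calculation

Write $\rho_z^\sharp$ for the environment sending $x_a$ to $\top$ if $a\in z$ and to $0$ otherwise. Choose a uniformly random $\mathbb F_p$-linear map $\lambda:V\to\mathbb F_p$, and let
$$Y=\{a\in E:\lambda(v_a)=0\}.$$
If $\lambda(v_0)\ne0$ then $f(Y)=0$. Hence the best specification answers $0$ on $\rho_Y^\sharp$ with probability at least $1-1/p$.

**Theorem 1** (Lower bound). *Let $h\ge0$ and $d\ge1$ be integers, and suppose*
$$w:=\left\lfloor\frac{p}{2000\cdot16^h\,d}\right\rfloor\ge1.$$
*Let $\mathcal A$ be a sound circuit for $e_p$ with at most $p^w$ gates. Suppose the domain of each gate is a poset of height at most $h$ or a semilattice of breadth at most $d$. Then*
$$\Pr[\mathcal A(\rho_Y^\sharp)\ne\top]\le p^{-p/7}.$$
*In particular, $\mathcal A$ is not exact.*

Two natural reductions fail to prove this.

***Non-solution 1: Encode in Bits*** A value $u$ of a finite poset can be represented by the bits $[b\sqsubseteq u]$, which yields a monotone Boolean circuit. The cost depends on the cardinality of the poset, and we have no bound on that.

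***Non-solution 2: Add the Missing Joins*** Consider the properties "$=n$" and "$\ne n$" for $n\in\mathbb Z$, together with $\bot$ and $\top$. They form a constructive Galois connection of height 3. In any semilattice containing this poset, the join of "$=1$", …, "$=k$" is irredundant: omitting "$=i$" gives a value below "$\ne i$". So every such semilattice has infinite breadth, and by the construction in theorem 2 it admits exact circuits of size $O(N)$.

### 4.1 Our Solution: Approximating Inside the Domain

We follow Razborov's approximation method [19], with approximators that take values in the domain of the gate. A monotone $G:\wp(E)\to P$ has *width* at most $k$ if every $z$ has a subset $S$ with $|S|\le k$ and $G(S)=G(z)$.

A random set $R\subseteq E$ is *$\theta$-spread* if $\Pr[T\subseteq R]\le\theta^{|T|}$ for every $T$. A *possible value* of $R$ is one with positive probability. We use three elementary facts.

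- A random subset of a $\theta$-spread set is $\theta$-spread.
- Conditioning on an event of probability at least $1/b$ gives a $b\theta$-spread set.
- The union of independent $\theta$-spread and $\theta'$-spread sets is $(\theta+\theta')$-spread. To see this, sum over the ways to split $T$ between them.

The hypothesis of theorem 1 gives $p\ge2000\cdot16^hd$, which we assume for the rest of this section. Put
$$C=2\cdot4^hdw,\qquad L=4^{h+1}C,\qquad\delta=p^{-p/4}.$$
Then $L\le p/250$, so
$$q^{2L}\delta\le p^{-p/6}.\tag{1}$$
There are at most $q^k$ subsets of $E$ with at most $k$ elements.

All that we need from linear algebra is in the next two lemmas, which are proved in section 6.

**Lemma 3** (Sparse positives). *There is a $p^{-8}$-spread random set $X$ with $\Pr[f(X)=1]\ge1/2$.*

**Lemma 4** (Covering). *Let $R$ be $p^{-6}$-spread, with $|R|\le p/2$ always. The probability that $Y$ contains no possible value of $R$ is at most $\delta$.*

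The main step halves the width.

**Lemma 5** (Approximation). *Let $P$ be a poset of height at most $h$ or a semilattice of breadth at most $d$. For every monotone $G:\wp(E)\to P$ of width at most $2C$, there is a monotone $\widetilde G:\wp(E)\to P$ of width at most $C$ with*
$$\Pr[G(X)\not\sqsubseteq\widetilde G(X)]\le p^{-w-1},\qquad \Pr[\widetilde G(Y)\not\sqsubseteq G(Y)]\le p^{-p/6}.$$

We prove the two cases in sections 4.2 and 4.3. Both use the following description of how the first inequality could fail.

**Lemma 6** (Core). *Let $G$ have width at most $2C$ and let $\widetilde G$ be monotone. Suppose $\Pr[G(X)\not\sqsubseteq\widetilde G(X)]>p^{-w-1}$. Then there are a set $K$ with $|K|\le w$ and a $p^{-7}$-spread set $R$ such that always $|R|\le2C$ and $G(K\cup R)\not\sqsubseteq\widetilde G(K)$.*

*Proof.* Condition on $G(X)\not\sqsubseteq\widetilde G(X)$, and choose $S\subseteq X$ with $|S|\le2C$ and $G(S)=G(X)$. Let $K$ maximize $\Pr[K\subseteq S]\,p^{7|K|}$. Comparison with the empty set gives
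$$1\le\Pr[K\subseteq S]\,p^{7|K|}<p^{w+1-|K|},$$
so $|K|\le w$.

Let $R$ be $S\setminus K$, conditioned on $K\subseteq S$. Maximality of $K$ makes $R$ $p^{-7}$-spread. Finally, $G(K\cup R)=G(X)$ is not below $\widetilde G(X)$, so it is not below $\widetilde G(K)$. ∎

### 4.2 Posets of Finite Height

Let $P$ have height at most $h$. The *rank* $\operatorname{rk}(u)\in\{0,\dots,h\}$ is the largest number of strict steps in a chain ending at $u$. Comparable elements of equal rank are equal.

A *claim of cost $c$* is a pair $(K,R)$, with $K$ a fixed set and $R$ a random set, such that
$$|K|\le cw,\qquad |R|\le2cC\ \text{ always},\qquad R\text{ is }cp^{-7}\text{-spread}.$$
Cost is an upper bound, so a claim also has every larger cost. The *outcomes* of the claim are the possible values of $G(K\cup R)$. The claim is *settled at $u$* if $u$ is its only outcome and it has cost $2\cdot4^{\operatorname{rk}(u)}$.

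Higher values are thus allowed more expensive claims. The next lemma shows that repetition either fixes the outcome or raises the rank enough to pay for itself.

**Lemma 7** (Settling). *Let $(K,R)$ have cost $4^i$, and let all its outcomes have rank at least $i$. Then some claim $(K,R')$ is settled at a value that lies above an outcome of $(K,R)$.*

*Proof.* Use downward induction on $i$. For $i>h$ there is no such claim. Let $R_1,R_2$ be independent copies of $R$, and let $B$ be the event $\operatorname{rk}G(K\cup R_1\cup R_2)>i$.

Suppose $\Pr[B]\ge1/2$. Then $K$, together with $R_1\cup R_2$ conditioned on $B$, is a claim of cost $4^{i+1}$. Its outcomes have rank at least $i+1$, and each lies above an outcome of $(K,R)$. The induction hypothesis applies.

Suppose $\Pr[B]<1/2$. Outside $B$, the values $G(K\cup R_1)$ and $G(K\cup R_2)$ have rank at least $i$ and lie below a common value of rank at most $i$. They are therefore equal, and of rank $i$. Hence
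$$\sum_{\operatorname{rk}(u)=i}\Pr[G(K\cup R)=u]^2>\tfrac12,$$
so some $u$ of rank $i$ has probability greater than $1/2$. Conditioning $R$ on this outcome gives a claim of cost $2\cdot4^i$, settled at $u$. ∎

Let $U(z)$ be the set of values at which some claim $(K,R)$ with $K\subseteq z$ is settled. It contains $G(\varnothing)$, by the claim $(\varnothing,\varnothing)$. The following lemma takes the place of joins.

**Lemma 8** (Greatest value). *The set $U(z)$ has a greatest element.*

*Proof.* Choose $u\in U(z)$ of maximum rank $i$, and suppose some $u'\in U(z)$ is not below $u$. Take claims $(K,R)$ and $(K',R')$ witnessing $u,u'\in U(z)$, with $R$ and $R'$ independent.

The claim $(K\cup K',R\cup R')$ has cost $2\cdot4^i+2\cdot4^i=4^{i+1}$. Each of its outcomes lies above both $u$ and $u'$, hence strictly above $u$. Lemma 7 now gives an element of $U(z)$ of rank at least $i+1$, a contradiction. ∎

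*Proof of lemma 5 for finite height.* Define $\widetilde G(z)=\max U(z)$. It is monotone because $U(z)$ grows with $z$. If $(K,R)$ witnesses $\widetilde G(z)\in U(z)$, then $\widetilde G(K)=\widetilde G(z)$ and $|K|\le2\cdot4^hw\le C$. So the width is at most $C$.

If the bound for $X$ failed, lemma 6 would give a claim $(K,R)$ of cost 1 with no outcome below $\widetilde G(K)$. Lemma 7, with $i=0$, puts one of its outcomes below an element of $U(K)$. This is a contradiction.

For the bound for $Y$, fix one settled claim $(K,R)$ for each pair $(K,u)$ that has one. Here $|R|\le L$, and $R$ is $p^{-6}$-spread since $2\cdot4^h\le p$. The pair is determined by $K$ and any possible value of $R$, so there are at most $q^{C+L}\le q^{2L}$ pairs.

By lemma 4 and (1), except with probability $p^{-p/6}$, the set $Y$ contains a possible value of each of these sets $R$. In that event, $K\subseteq Y$ implies $u\sqsubseteq G(Y)$. Thus $\widetilde G(Y)\sqsubseteq G(Y)$. ∎

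### 4.3 Semilattices of Finite Breadth

*Proof of lemma 5 for finite breadth.* The image $I$ of $G$ has at most $q^{2C}$ elements. Say that $K$ *supports* $u\in I$ if $|K|\le w$ and
$$\Pr[K\subseteq Y\text{ and }u\not\sqsubseteq G(Y)]\le q^{2C}\delta.$$
Let $\widetilde G(z)$ be the join of the values supported by subsets of $z$. This join is finite, and it is nonempty because $\varnothing$ supports $G(\varnothing)$.

The function $\widetilde G$ is monotone. Its width is at most $dw\le C$, since $d$ terms suffice for each join. A union bound over the pairs $(K,u)$ gives
$$\Pr[\widetilde G(Y)\not\sqsubseteq G(Y)]\le q^{w+4C}\delta\le q^{2L}\delta\le p^{-p/6}.$$

Suppose the bound for $X$ fails, and take $K,R$ from lemma 6. For $b\in I$, let $B_b$ be the collection of possible values $T$ of $R$ with $G(K\cup T)\not\sqsubseteq b$. Call $b$ *light* if $\Pr[R\in B_b]<1/d$.

Choose a minimal list of light values $b_1,\dots,b_k$ whose collections cover $B_b$ for every light $b$. By minimality, each $B_{b_i}$ has a member $T_i$ in none of the other $k-1$ collections. The values $u_i=G(K\cup T_i)$ satisfy $u_j\sqsubseteq b_i$ exactly when $j\ne i$. No term can be dropped from their join, so $k\le d$.

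The light collections therefore have total probability less than 1. Take a possible value $T$ outside them. Then $u=G(K\cup T)$ lies below every light value.

Now suppose $K\subseteq Y$ and $u\not\sqsubseteq G(Y)$. Then $b=G(Y)$ is not light, and by monotonicity $Y$ contains no member of $B_b$. For each fixed $b$ that is not light, conditioning $R$ on $B_b$ gives a $dp^{-7}$-spread set. By lemma 4, the probability that $Y$ contains no member of $B_b$ is at most $\delta$.

Summing over $b$ shows that $K$ supports $u$. So $G(K\cup T)\sqsubseteq\widetilde G(K)$, contrary to lemma 6. ∎

### 4.4 End to End: From Gates to the Circuit

*Proof of theorem 1.* On the environments $\rho_z^\sharp$, each node computes a monotone function $g$ of $z$. We assign it a monotone approximator $\tilde g$ of width at most $C$.

A source has width at most 1 and is its own approximator. At a gate $g=\varphi(g_1,g_2)$, put
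$$G(z)=\varphi(\tilde g_1(z),\tilde g_2(z)).$$
This is defined because $\varphi$ is total. It is monotone. It has width at most $2C$, as one sees by taking the union of the witnessing subsets for $\tilde g_1$ and $\tilde g_2$. Let $\tilde g$ be the function $\widetilde G$ of lemma 5.

By monotonicity of the gates and a union bound, the output node $g$ satisfies
$$\Pr[g(X)\not\sqsubseteq\tilde g(X)]\le1/p,\qquad\Pr[\tilde g(Y)\not\sqsubseteq g(Y)]\le p^{w-p/6}.$$
Soundness gives $g(X)=\top$ whenever $f(X)=1$. Hence $\tilde g(X)=\top$ with probability at least $1/2-1/p\ge1/4$.

Condition on this event, and choose $S\subseteq X$ with $|S|\le C$ and $\tilde g(S)=\top$. The set $S$ is $4p^{-8}$-spread. By lemma 4, $\tilde g(Y)=\top$ except with probability $\delta$. Therefore
$$\Pr[g(Y)\ne\top]\le p^{-p/4}+p^{w-p/6}\le p^{-p/7}.\qquad∎$$

## 5. Sharpness of the Hypotheses

### 5.1 Height and Breadth

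**Corollary 1** (Threshold). *Let $k\ge1$ be an integer. If $e_p$ has an exact circuit of size at most $p^k$ over semilattices of breadth at most $d$, then $d>p/(2000k)$. Breadth $10p$ permits size $O(N)$.*

*Proof.* Apply theorem 1 with $h=0$, and lemma 2. ∎

A *recursive system* is a circuit in which cycles are allowed and every domain has a least element. It is evaluated by simultaneous iteration from the least elements. We require this iteration to stabilize on each input, so that it computes the least fixed point. A circuit or system is *over $P$* if each gate has domain $P$ or $\mathit{sign}$.

**Theorem 2** (Classification). *Fix a poset $P$ with a least element.*

1. *The smallest exact recursive system over $P$ for $e_p$ has size $p^{\Theta(p)}$ if $P$ has finite height, and size $O(N)$ otherwise.*
2. *If $P$ is a semilattice, the smallest exact circuit over $P$ for $e_p$ has size $p^{\Theta(p)}$ if $P$ has finite breadth, and size $O(N)$ otherwise.*

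*Proof.* Lemma 2 gives the upper bound $p^{O(p)}$, and theorem 1 gives the lower bound for circuits. A system with $s$ gates, all of height at most $h$, stabilizes within $sh$ rounds, since every round that changes a value raises a rank. Unrolling it gives a circuit with at most $s^2h$ gates, to which theorem 1 applies.

Suppose $P$ has infinite height. List the sets on which $f$ vanishes as $y_0,\dots,y_{M-1}$. On the chain $\{0,\dots,M\}$ define
$$\mathit{next}_a(t,z)=\begin{cases}t+1&\text{if }t<M\text{ and }a\in z\setminus y_t,\\ t&\text{otherwise.}\end{cases}$$
This is a monotone function of $t$ and the bit $[a\in z]$. The least solution of $t=\max_a\mathit{next}_a(t,z)$ is the first $t$ with $z\subseteq y_t$, or $M$ if there is none. So it equals $M$ exactly when $f(z)=1$.

This takes $O(N)$ gates. To place them in $P$, choose a chain $\bot=c_0\sqsubset\dots\sqsubset c_M$, and let each gate read an argument $u\in P$ as $\max\{t:c_t\sqsubseteq u\}$.

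Suppose $P$ is a semilattice of infinite breadth. It has elements $b_0$ and $b_a$, for $a\in E$, whose join is irredundant. Then $\iota(z)=b_0\sqcup\bigsqcup_{a\in z}b_a$ is an order embedding of $\wp(E)$, computed by $O(N)$ gates. One more gate tests whether its argument lies above $\iota(z')$ for some $z'$ with $f(z')=1$. ∎

The linear bounds count gates only. The recursive system, in particular, may take exponentially many rounds.

### 5.2 Totality

A *partial gate* need only be defined, and monotone, on the pairs of arguments that arise from inputs to the circuit. The proof of theorem 1 applies gates to other pairs, and this cannot be avoided.

**Theorem 3** (Partial gates). *Every monotone Boolean function $F$ of $N$ bits is computed by $O(N^3)$ partial gates whose domains have height at most 3.*

*Proof.* A function $g$ is obtainable from $g_1,g_2$ by one partial gate exactly when
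$$g_1(z)\sqsubseteq g_1(z')\ \text{ and }\ g_2(z)\sqsubseteq g_2(z')\quad\text{imply}\quad g(z)\sqsubseteq g(z').\tag{2}$$
Number the bits $1,\dots,N$. For $0\le t\le N+1$ let $r_t(z)=|z|+tF(z)$. This is strictly monotone, so its level sets are antichains.

Let $H_{t,j}(z)$ be $\bot$, $z$ or $\top$ according as $r_t(z)$ is below, equal to or above $j$. Distinct sets are incomparable in its domain. Each $H_{t,j}$ is monotone, and $F(z)=1$ exactly when $H_{N+1,N+1}(z)\ne\bot$. We build $H_{t,j}$ for $0\le t\le j\le N+1$.

For $t=0$, compute all the bits $[|z|\ge j]$ and $[|z\setminus\{a\}|\ge j]$. The usual recurrence for thresholds takes $O(N^3)$ conjunctions and disjunctions. When $|z|=j$, the pair
$$\big([a\in z],\ [|z\setminus\{a\}|\ge j]\big)$$
is $(1,0)$ or $(0,1)$, and these are incomparable. Start with the function whose value is $\bot$, $\varnothing$ or $\top$ according as $|z|$ is below, equal to or above $j$. Combine it with the pairs for $a=1,\dots,N$ in turn. By (2), step $a$ can refine the middle value to $z\cap\{1,\dots,a\}$. The result is $H_{0,j}$.

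For the step from $t$ to $t+1$, fix $j$ and define $W_0,\dots,W_N$. Each sends $z$ to $\bot$ if $r_t(z)<j-1$, to $\top$ if $r_t(z)>j$, and to $z$ otherwise. They differ only in the order on the middle values. In the domain of $W_i$,
$$z\sqsubset z'\iff r_t(z)=j-1,\ \ r_t(z')=j,\ \text{ and }\ z\cap\{1,\dots,i\}\subseteq z'.$$
This domain has height at most 3. By (2), $W_0$ is obtainable from $H_{t,j-1}$ and $H_{t,j}$, and $W_i$ from $W_{i-1}$ and bit $i$.

The middle values of $W_N$ are ordered by inclusion. Since $r_t\le r_{t+1}\le r_t+1$, the function $H_{t+1,j}$ agrees with $W_N$ wherever the latter is $\bot$ or $\top$. Hence $H_{t+1,j}$ is obtainable from $W_N$. There are $O(N^2)$ steps of $O(N)$ gates each. ∎

## 6. Foundations: The Two Distributions

Here again $p\ge2000$.

*Proof of lemma 3.* Choose $a_0,\dots,a_{4m}$ independently and uniformly from $\mathbb F_q$, and put
$$X=\{a_i-a_0:1\le i\le4m\}\setminus\{0\}.$$
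The differences are independent and uniform. So $X$ is $(4m/q)$-spread, and $4m/q=40p^{-9}\le p^{-8}$.

At most $m$ of the $4m+1$ vectors $v_{a_i}$ lie outside the span of the others. By symmetry, $v_{a_0}$ does so with probability less than $1/4$. By the binomial theorem, a linear map of $V$ sends every $v_a$ to $v_{a-a_0}$. So with probability at least $3/4$, the vectors $v_{a_i-a_0}$ for $i\ge1$ span $v_0$. Some difference is zero with probability at most $4m/q\le1/4$, and the lemma follows. ∎

For lemma 4 we use the following consequence of [16, Theorem 10.21].

> *Hypercontractivity.* Let $Z$ be a multilinear polynomial of degree at most $j$ in independent two-valued random variables, each value having probability at least $1/p$. Then $\|Z\|_t\le(tp)^{j/2}\|Z\|_2$ for every $t\ge2$.

*Proof of lemma 4.* Put $\xi_a=p\,[a\in Y]-1$. These variables have mean 0 and variance $p-1$. Any $p$ of them are independent, because any $p$ of the vectors $v_a$ are linearly independent.

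Let $\mu_T=\Pr[T\subseteq R]$. Averaging over $R$ alone gives
$$\mathbb E_R\prod_{a\in R}(1+\xi_a)=1+\sum_{1\le j\le p/2}Z_j,\qquad Z_j=\sum_{|T|=j}\mu_T\prod_{a\in T}\xi_a.$$
If $Y$ contains no possible value of $R$, the left side is zero. Then $|Z_j|\ge2^{-j}$ for some $j$.

Fix $j$, and let $t$ be the largest even integer with $tj\le p$. Then $2\le t\le p$ and $tj\ge p/2$. Every monomial of $Z_j^2$ or $Z_j^t$ involves at most $p$ variables, so we may compute these moments as if all the $\xi_a$ were independent.

Since $\mu_T\le p^{-6j}$ and $\sum_{|T|=j}\mu_T=\mathbb E\binom{|R|}{j}\le p^j$, we have
$$\|Z_j\|_2^2=(p-1)^j\sum_{|T|=j}\mu_T^2\le p^{-4j}.$$
Hypercontractivity gives $\|Z_j\|_t\le p^{-j}$. By Markov's inequality,
$$\Pr[|Z_j|\ge2^{-j}]\le(2/p)^{jt}\le(2/p)^{p/2}.$$
The sum over $j$ is at most $p(2/p)^{p/2}\le p^{-p/4}$. ∎

## 7. Related Work

***Constructive Galois connections*** The language, the best specification and the discipline of total monotone operators come from Darais and Van Horn [8], following Cousot [6]. Ranzato [18] shows that constructive connections into complete lattices correspond to classical ones. Section 4.2 treats the posets that this correspondence leaves out.

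***Best abstractions*** Giacobazzi and Ranzato [10] give computability obstructions to obtaining best abstractions by compiling programs. For our expressions the best abstraction is easy to compute and exact circuits exist. The obstruction is their size.

***Finite domains*** Monotone circuit bounds have been applied to the precision of three-valued evaluation by Ikenmeyer et al. [13], and to constraint propagation by Bessiere et al. [3]. Exponential monotone Boolean bounds for linear equations are also known [11]. For a fixed finite domain, a separation of our kind follows from those bounds by encoding in bits.

***Infinite domains*** Pudlák [17] and Haken and Cook [12] prove exponential bounds for monotone real circuits, which correspond to breadth one. Rosenbloom [20] shows that such circuits compute all slice functions cheaply, so they have no efficient Boolean simulation. We know of no earlier published bound covering all posets of finite height or all semilattices of finite breadth.

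***Approximation and spread sets*** The outline of section 4.4 is Razborov's [19], and the maximizing choice in lemma 6 is standard in work on sunflowers [1]. The function $f$ is a monotone span program [14].

The closest technical precedent is the work of Cavalar, Fabris, Mukhopadhyay, Srinivasan and Yehudayoff [4]. They prove Boolean bounds using code matrices, sparse random positive inputs and random hyperplanes. Lemma 4 is a covering lemma for bounded independence of the kind studied there and in [5, 21]. These works obtain better exponents in $N$ for Boolean circuits than we do. Our main addition is lemma 5, especially the construction of a greatest settled value without joins.

The first stage of theorem 3 uses Berkowitz's pseudo-complements [2].

***Future directions*** The exponent in theorem 1 loses a factor $16^h$ for posets of height $h$, but only $O(h)$ for semilattices. We do not know whether this difference is real. We also leave open the classification, for circuits without recursion, of posets that have infinite height and lack joins.

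## 8. Conclusions

A best specification can be easy to compute and still be expensive to assemble from total monotone operators. For the expressions $e_p$, no fixed poset of finite height improves on the sign domain by more than a constant factor in the exponent. This holds with rewriting, sharing and recursion, and it includes the domains without joins that constructive Galois connections admit. Over semilattices, an exact circuit of polynomial size needs breadth proportional to the dimension of the underlying linear system, and the lattice of subspaces meets that bound.
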